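# Overspecified Grouped Fixed-Effects Classification Has a Stability Threshold at $N=T^{2+o(1)}$ in Gaussian Panels

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the grouped fixed-effects (GFE) estimator is run with too many groups, the spare groups fit noise. González-Casasús (2026) calls the classification stable if it coincides, unit by unit, with the one that would be chosen if the slope were known. He argues heuristically that this requires $T/N^3\to\infty$. This paper finds the threshold for i.i.d. Gaussian errors, large and well-separated true groups, any fixed number of spare groups, and polynomially related $N$ and $T$. With one regressor whose within-group variation is i.i.d. Gaussian, the probability that some unit changes group is $\min\{1,\sqrt{N+T}/T\}$ up to logarithmic factors. Stability therefore holds up to $N\approx T^2$ and fails beyond it. Below the threshold, and for general strictly exogenous covariates, all $\sqrt{NT}$-consistent slopes yield the same classification with probability approaching one. A related condition on the number of near-optimal classifications, expected to require $N\ll T^{1/2}$, holds for $N\ll T^{5/4}$ and fails for $N\gg T^{3/2}$, again up to logarithms.

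JEL Classification: C23, C38, C13.

Key words: Grouped Fixed-Effects, Overspecification, Classification Stability, k-Means, Lower Bounds.

## 1 Introduction

The grouped fixed-effects (GFE) estimator of Bonhomme and Manresa (2015) sorts the $N$ units of a panel into $G$ groups and fits a common slope and one time path per group. Using too few groups biases the slope, so it is natural to choose $G$ generously. González-Casasús (2026), hereafter GC, shows that the estimated groups then subdivide the true ones. Under a high-level condition, he also shows that the slope is asymptotically equivalent to the oracle that knows the true groups.

The difficulty is that the subdivision and the slope are chosen together. The error in the slope lets the covariates influence the classification. GC proposes two routes to primitive conditions that would control this feedback.

The first route, in his Remark 2, is *classification stability*: estimating the slope changes no unit's group. A calculation for the unit nearest to a cell boundary leads him to expect stability only when $T/N^3\to\infty$. The second, in his Appendix A.1, is a *counting condition* on the classifications that fit the errors almost optimally. If the costs of reassigning units were additive, it would hold only when $N^2/T\to0$. Both predictions are offered as heuristics. If correct, they would confine both routes to panels much longer than they are wide.

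This paper determines how far the first route goes and brackets the second. Throughout, the errors are i.i.d. Gaussian, $G$ is fixed, the true groups are large and well separated, and $N$ and $T$ are polynomially related.

The main result concerns a single regressor with i.i.d. Gaussian within-group variation, as in GC's baseline simulations. The probability that the two classifications differ is
$$\min\left\{1,\ \frac{\sqrt{N+T}}{T}\right\}$$
up to powers of $\log(NT)$. Stability thus needs about $\sqrt N$ periods, rather than $N^3$, and the exponent $1/2$ cannot be lowered. In the same range, general strictly exogenous covariates give the same classification at every $\sqrt{NT}$-consistent slope, even if they have a latent structure of their own. Finally, the counting condition holds for $N\ll T^{5/4}$ and fails for $N\gg T^{3/2}$, up to logarithms. I do not close the gap between these two exponents.

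The heuristics miss the interaction between reassignments. If many units were nearly indifferent between two cells, moving a suitable subset of them would improve the fit. An optimal classification therefore has unusually few units near its boundaries. The main technical step turns this observation into a bound on competing classifications at every distance from the optimum.

**Related Literature.** Moon and Weidner (2015) study the slope when the number of factors is overspecified, and also verify their key condition for i.i.d. normal errors. Liu, Shang, Zhang and Zhou (2020) and Cytrynbaum (2020) study too many groups, with results on convergence rates and on keeping true groups apart. These results do not say which subdivision is selected.

For k-means, Ben-David, von Luxburg and Pál (2006) and Rakhlin and Caponnetto (2007) relate approximate stability to the uniqueness of the population optimum. Li and Cao (2026) bound the misclassification of near-optimal solutions when clusters are separated. Here the spare groups have no separation, the dimension diverges, and all $N$ assignments must agree. Lederman et al. (2026) show that Lloyd's algorithm can have very many fixed points in high dimension. The present results concern global minimizers only.

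Two ideas come from spin glasses. That optimality depletes small local fields is the pseudogap argument of Palmer and Pond (1979); see also Müller and Wyart (2015), and Le Doussal, Müller and Wiese (2012) for predictions on ground-state jumps. Gaussian integration by parts under a Gibbs measure is standard; see Chatterjee (2014). Used directly, it would give stability only for $N\ll T$. Reaching $T^2$ requires localizing it to the nearly indifferent units.

Section 2 gives the model, Sections 3 and 4 state the results, and Section 5 concludes. Proofs are in the Appendix.

## 2 Model and GFE Estimator

The model is
$$y_{it}=x_{it}^\top\beta^0+\alpha^0_{g_i^0t}+v_{it},\qquad i\in[N],\ t\in[T],$$
with $\beta^0\in\mathbb R^d$. The memberships $g^0_i\in[G^0]$ define the true partition $\gamma^0$. Memberships and group effects are nonrandom, or conditioned upon.

Fix $G>G^0$, and let $\Gamma_G$ be the set of unlabelled partitions of $[N]$ into $G$ nonempty cells. The GFE estimator $(\hat\beta,\hat\alpha,\hat\gamma)$ is a global minimizer of
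$$\sum_{i,t}(y_{it}-x_{it}^\top\beta-\alpha_{g_it})^2 \tag{1}$$
over $\mathbb R^d\times\mathbb R^{GT}\times\Gamma_G$. Write $\hat\gamma(\beta)$ for any minimizing partition at a given slope, and $\hat\beta(\gamma)$ for the minimizing slope at a given partition. The oracle is $\tilde\beta=\hat\beta(\gamma^0)$.

Let $\mathcal R\subset\Gamma_G$ be the set of refinements of $\gamma^0$. Let $V=(v_{it})$, and let $P_\gamma$ be the $N\times N$ projection on the cell indicators of $\gamma$. With $\|\cdot\|$ the Euclidean or Frobenius norm, define
$$H_\gamma(Y)=\|P_\gamma Y\|^2,\qquad \tilde\gamma=\arg\max_{\gamma\in\mathcal R}H_\gamma(V),\qquad L(\gamma)=H_{\tilde\gamma}(V)-H_\gamma(V).$$
These are GC's known-slope classification $\tilde\gamma$ and loss $L$. Stability means $\mathbb P(\hat\gamma=\tilde\gamma)\to1$.

**Assumption 1.** *For some constants $M,\nu\ge1$:*

*(a) the $v_{it}$ are i.i.d. $\mathcal N(0,1)$ and independent of the covariates;*

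*(b) every true group has at least $N/M$ units;*

*(c) $\|\alpha_g^0\|^2\le MT$ and $\|\alpha^0_g-\alpha^0_{g'}\|^2\ge T/M$ for all $g\ne g'$, where $\alpha^0_g=(\alpha^0_{gt})_t$;*

*(d) $\max_iT^{-1}\sum_t\|x_{it}\|^2=O_p(1)$;*

*(e) $N,T\to\infty$ with $N^{1/\nu}\le T\le N^\nu$.*

The unit variance is a normalization. Under (a), $\tilde\gamma$ is almost surely unique. Write
$$\Lambda=\log(NT),\qquad r_{NT}=\sqrt{N+T}/T .$$
In the statements below, $c$ and $C$ are positive constants that depend only on $(G,M,\nu)$ and may differ between occurrences.

## 3 Stability of the Classification

The first result concerns a benchmark design, which includes the one simulated in Section 5.1 of GC.

**Assumption 2.** *$d=1$ and $x_{it}=\alpha^x_{g_i^0t}+u_{it}$, where the $\alpha_g^x$ are nonrandom with $\|\alpha^x_g\|^2\le MT$ and the $u_{it}$ are i.i.d. $\mathcal N(0,1)$.*

**Theorem 1.** *Under Assumptions 1 and 2, for all large $N$ and $T$,*
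$$c\,\min\{1,\Lambda^{-4}r_{NT}\}\ \le\ \mathbb P(\hat\gamma\neq\tilde\gamma)\ \le\ \Lambda^Cr_{NT}.$$
*Moreover:*

*(a) if $N\Lambda^C/T^2\to0$, then $\mathbb P(\hat\gamma=\tilde\gamma)\to1$;*

*(b) if $N/(T^2\Lambda^8)\to\infty$, then $\mathbb P(\hat\gamma=\tilde\gamma)\to0$.*

In particular, when $N$ and $T$ are proportional, no unit switches cells with probability approaching one. Part (b) shows that no theorem covering this design can deliver stability at a larger exponent. It concerns the classification, and does not imply that inference on the slope fails.

The intuition is simplest when $N\ge T$. The costs of moving units $i$ and $j$ interact through a term of order $N^{-1}\sum_tv_{it}v_{jt}$, that is, $\sqrt T/N$. Optimality makes costs below this scale unlikely. The estimation error in the slope perturbs each cost by about $1/\sqrt{NT}$. The two scales meet at $N=T^2$.

The positive part does not depend on the form of the covariates.

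**Theorem 2.** *Suppose Assumption 1 holds and $N\Lambda^C/T^2\to0$. For every fixed $K$,*
$$\mathbb P\left(\hat\gamma(\beta)=\tilde\gamma\ \text{ for all }\beta\text{ with }\|\beta-\beta^0\|\le K/\sqrt{NT}\right)\to1 .$$

Let $\widehat W$ be the second-moment matrix of the covariates after removing true group–time means.

**Corollary 1.** *Suppose in addition that the eigenvalues of $\widehat W$ are bounded away from zero with probability approaching one.*

*(a) For any $\sqrt{NT}$-consistent $\check\beta$, $\mathbb P(\hat\gamma(\check\beta)=\tilde\gamma)\to1$ and $\hat\beta(\hat\gamma(\check\beta))=\tilde\beta+o_p(1/\sqrt{NT})$.*

*(b) The GFE classification is stable if and only if $\hat\beta$ is $\sqrt{NT}$-consistent. In that case $\hat\beta=\tilde\beta+o_p(1/\sqrt{NT})$.*

The corollary covers the designs with latent covariate structure in Appendix C.2 of GC. Part (a) supports his advice to classify the residuals of a preliminary estimate, provided the k-means step is solved exactly. Under these assumptions, part (b) excludes the possibility raised in his Remark 3, a global minimizer that is $\sqrt{NT}$-consistent but has inflated variance. I do not prove that $\hat\beta$ is $\sqrt{NT}$-consistent for every design allowed by Assumption 1.

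## 4 Near-Optimal Classifications

Let $\mathcal N(\ell)=\#\{\gamma\in\mathcal R:L(\gamma)\le\ell\}$. I take GC's counting condition to mean that, for some nonrandom $a_{NT},b_{NT}=o(\sqrt{N\wedge T})$, with probability approaching one,
$$\mathcal N(\ell)\le\exp(a_{NT}+b_{NT}\ell)\quad\text{for all }\ell\ge0.$$

**Theorem 3.** *Suppose Assumption 1 holds.*

*(a) For any sequence $0<\lambda\le NT$, with probability approaching one,*
$$\mathcal N(\ell)\le2\exp\left(\lambda\ell+\frac{\Lambda^CN^2}{\lambda^2T}\right)\quad\text{for all }\ell\ge0.$$
*Hence the counting condition holds if $N\Lambda^C/T^{5/4}\to0$.*

*(b) If $N\ge T\Lambda^6$, then $\mathcal N(T^2\Lambda^2/N)\ge2^T$ with probability approaching one. Hence the counting condition fails if $N/(T^{3/2}\Lambda^2)\to\infty$.*

The ordering of the two routes is therefore the reverse of what the heuristics suggest. In the benchmark design with $N=T^\rho$ and $3/2<\rho<2$, the classification is stable although the counting condition fails.

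## 5 Conclusion and Message for Practitioners

Under Assumption 1, the results carry three messages.

i. Up to $N\approx T^2$, the spare groups are asymptotically the same whichever $\sqrt{NT}$-consistent slope is used to form residuals.

ii. Such agreement is no evidence that the groups are real. It occurs for subdivisions of pure noise.

iii. Beyond $N\approx T^2$, in the benchmark design, estimating a single slope changes the classification with probability approaching one.

The logarithmic exponents in the upper bounds are large, so the theorems identify rates rather than finite-sample cutoffs. Non-Gaussian errors and the exact exponent for the counting condition are left open.

# Appendix

Section A proves the main results from five lemmas, which are proved in Section B. Assumption 1 is maintained, and $N,T$ are large. The symbols $\lesssim$ and $\asymp$ hide constants. An event is *negligible* if its probability is $O((NT)^{-100})$.

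## A Proofs of Main Results

### A.1 Notation and auxiliary lemmas

Put
$$\mu=\sqrt{1+T/N},\qquad J=\sqrt T/N,\qquad K_0=T/\mu^2\le N\wedge T,\qquad W=VV^\top-TI_N .$$
Then $r_{NT}=\mu/(J\sqrt{NT})$ and $\sqrt N\le\mu/J$. Write $H_\gamma=H_\gamma(V)$, and let $v_i\in\mathbb R^T$ be row $i$ of $V$.

A cell $a$ has size $n_a$, indicator $1_a$ and mean error $m_a$. The mean error of the cell containing $i$ is $m_{(i)}$. Two distinct cells in the same true group are *siblings*. For $i\in a$ and a sibling $b$, define
$$g_{ib}=\|v_i-m_b\|^2-\|v_i-m_a\|^2.$$
The distance $k=k(\gamma,\gamma')$ is the least number of units that must be reassigned to turn $\gamma$ into $\gamma'$. For such a pair, let $\Delta=(P_\gamma-P_{\gamma'})V$.

**Lemma A.1.** *There is $\varepsilon>0$ such that the following holds outside a negligible event. For every matrix $Z$ with rows $\|z_i\|\le\varepsilon\sqrt T$, every optimal partition in $\Gamma_G$ of the vectors $\alpha^0_{g_i^0}+v_i-z_i$ lies in $\mathcal R$. It therefore maximizes $H_\gamma(V-Z)$ over $\mathcal R$.*

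**Lemma A.2.** *There are constants $c_0,c_1>0$ and an event $\mathcal G$, determined by $V$ and with negligible complement, on which:*

*(a) $\|V\|_{op}\lesssim\sqrt N\mu$ and $\|W\|_{op}\lesssim N\mu$.*

*(b) Every $\gamma\in\mathcal R$ with $L(\gamma)\le c_1N\mu$ is regular, meaning that $n_a\ge c_0N$ and $\|m_a\|\le\mu/c_0$ for all cells, and $\|m_a-m_b\|\ge c_0\mu$ for all siblings.*

*(c) If $\gamma$ is regular and $\gamma'\in\mathcal R$, then $\|P_\gamma-P_{\gamma'}\|^2\lesssim k/N$ and $\|\Delta\|^2\asymp\mu^2k$.*

For $\lambda>0$, define probabilities $\pi_\gamma(Y)\propto\exp(\lambda H_\gamma(Y))$ on $\mathcal R$. Let $\mathbb G_Y$ average over two independent draws $\gamma,\gamma'$ from them, and put $\mathbb G=\mathbb G_V$. The next lemma is the central estimate.

**Lemma A.3.** *For $0<\lambda\le NT$, $\ \lambda\,\mathbb E\,\mathbb G\big[\sqrt k+\|\Delta\|/\mu\big]\le\Lambda^C/J$.*

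It yields stability as follows. Take $\lambda=NT$. Since $\mathbb G[1\{\gamma=\gamma'\}]\le\pi_{\tilde\gamma}(V)$,
$$\mathbb P(\pi_{\tilde\gamma}(V)<3/4)\le4\,\mathbb E\,\mathbb G[\sqrt k]\le\Lambda^CT^{-3/2}. \tag{A.1}$$
Along a smooth path $Y_t$ with $Y_0=V$, differentiation gives
$$\sum_\gamma\Big|\frac{d}{dt}\pi_\gamma(Y_t)\Big|\le2\lambda\,\mathbb G_{Y_t}\big[|\langle(P_\gamma-P_{\gamma'})Y_t,\dot Y_t\rangle|\big]. \tag{A.2}$$
If $\pi_{\tilde\gamma}(V)\ge3/4$ and the integral of (A.2) is below $1/4$, then $\pi_{\tilde\gamma}$ stays above $1/2$. So $\tilde\gamma$ is the unique maximizer along the whole path.

Let $U$ be an independent copy of $V$, and put $V_\theta=V\cos\theta+U\sin\theta$. Let $p(\theta)$ be the probability that $\tilde\gamma$ does not maximize $H_\gamma(V_\theta)$ over $\mathcal R$.

**Lemma A.4.** *(a) With probability at least $1-\Lambda^C(\theta\mu/J+T^{-3/2})$, $\tilde\gamma$ is the unique maximizer of $H_\gamma(V_t)$ for all $|t|\le\theta$.*

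*(b) With probability approaching one, $L(\gamma)\ge\Lambda^{-C}J\sqrt{k(\gamma,\tilde\gamma)}$ for all $\gamma\in\mathcal R$.*

**Lemma A.5.** *(a) Let $N\ge T\Lambda^6$ and $h=T\Lambda^2/N$. Outside a negligible event, $\tilde\gamma$ has siblings $a,b$ such that $0\le g_{ib}\le h$ for at least $cT\Lambda^2$ units $i\in a$.*

*(b) For $\theta_*=\Lambda^4J/\mu$, $\ p(\theta_*)\to1$.*

### A.2 Proof of Theorem 1

Take $U=(u_{it})$, and put $\hat e=\hat\beta-\beta^0$ and $Y_e=V-eU$.

(a) *Upper bound.* The estimates in this step hold outside a negligible event. Passing to the common refinement of $\hat\gamma$ and $\gamma^0$ shows that the minimum of (1) is at least $\|Y_{\hat e}\|^2-G^2\|Y_{\hat e}\|_{op}^2$. The minimum is also at most $\|V\|^2$. Now $\|U\|^2\ge NT/2$, $|\langle U,V\rangle|\lesssim\sqrt{\Lambda NT}$ and $\|Y_e\|^2_{op}\lesssim(1+e^2)(N+T)$. Hence $\hat e=o(1)$, and $\hat\gamma\in\mathcal R$ by Lemma A.1.

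It follows that $\hat e$ minimizes $Q(e)=\|Y_e\|^2-F(e)$, where $F(e)=\max_{\mathcal R}H_\gamma(Y_e)$ is convex. Fix $|e|\le1$, and let $P$ be the projection attaining $F(e)$. Since $F(0)\ge\|P(Y_e+eU)\|^2$,
$$F(e)-F(0)\le-2e\langle PY_e,U\rangle=\frac{2e^2F(e)-2e\langle PY_e,U+eV\rangle}{1+e^2}.$$
The Gaussian matrix $U+eV$ is independent of $Y_e$. Therefore
$$F(e)-F(0)\lesssim e^2(N+T)+|e|\sqrt{\Lambda(N+T)}.$$
Take a union bound over dyadic $|e|\in[(NT)^{-1/2},1]$. Convexity extends the bound to the entire range. Thus $Q(e)-Q(0)\ge e^2NT/3-C|e|\sqrt{\Lambda NT}$ there, and $|\hat e|\le\Lambda/\sqrt{NT}$.

Finally, $Y_e$ is proportional to $V_{-\arctan e}$. Lemma A.4(a) with $\theta=\Lambda/\sqrt{NT}$ gives the upper bound and part (a).

(b) *Lower bound at a fixed angle.* The Hermite expansion of the indicators $1\{\tilde\gamma=\gamma\}$ writes $1-p(\theta)$ as a power series in $\cos\theta$ with nonnegative coefficients. So $p$ is even and nondecreasing on $[0,\pi/2]$. Also $p(n\theta)\le np(\theta)$, because $(V_\theta)_\theta$ is stationary. Lemma A.5(b) then gives
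$$p(\theta)\gtrsim\min\{1,\theta/\theta_*\}\ \text{ on }[0,\pi/2],\qquad\inf_{\theta_*\le\theta\le\pi/2}p(\theta)\to1. \tag{A.3}$$

(c) *Lower bound at the estimated slope.* Let $U'$ be a standard Gaussian matrix and $\zeta\sim\mathcal N(0,1)$, with $V,U',\zeta$ independent. We may realize $U$ as
$$U=U'+tV,\qquad t=(\zeta-\zeta')/\|V\|,\qquad\zeta'=\langle U',V\rangle/\|V\|.$$
With $P^\perp=I-P_{\tilde\gamma}$, put $a_{00}=\|P^\perp V\|^2$, $a_{01}=\langle P^\perp V,U'\rangle$ and $a_{11}=\|P^\perp U'\|^2$.

If $\hat\gamma=\tilde\gamma$, then $\hat e=\langle P^\perp U,V\rangle/\|P^\perp U\|^2$ and $\tilde\gamma$ maximizes $H_\gamma(V-\hat eU)$. Substitution shows that $V-\hat eU$ is almost surely a nonzero multiple of $V-e(\zeta)U'$, where
$$e(\zeta)=\frac{a_{01}+ta_{00}}{a_{11}+ta_{01}}.$$
Outside a negligible event determined by $(V,U')$, each of $a_{00}$, $a_{11}$ and $\|V\|^2$ equals $NT(1+O(\Lambda^{-3}))$. Also $|\zeta'|\le\Lambda$ and $a_{01}=\zeta'\|V\|+o(\sqrt{NT})$. So, uniformly on compact sets, $\sqrt{NT}e(\zeta)=\zeta+o(1)$, with derivative $1+o(1)$.

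Condition on $(V,U')$, change variables in $\zeta$, and take expectations. With $\phi$ the normal density, for every fixed $K>1$,
$$\mathbb P(\hat\gamma\ne\tilde\gamma)\ge(1-o(1))\int_{1/K\le|z|\le K}p\Big(\arctan\frac{|z|}{\sqrt{NT}}\Big)\phi(z)\,dz-O((NT)^{-100}).$$
Since $1/(\theta_*\sqrt{NT})=\Lambda^{-4}r_{NT}$, (A.3) with $K=2$ gives the lower bound. If $\Lambda^{-4}r_{NT}\to\infty$, then $p$ tends to one uniformly in the integral. Letting $K\to\infty$ proves part (b). □

### A.3 Proofs of Theorem 2 and Corollary 1

Condition on the covariates. By tightness, we may assume that the quantity in Assumption 1(d) is bounded. Multiplicative constants may now depend on that bound, $d$ and $K$.

By Lemma A.1, $\hat\gamma(\beta)$ maximizes $H_\gamma(V-Z)$ over $\mathcal R$, where $Z_{it}=x_{it}^\top(\beta-\beta^0)$. Replacing $Z$ by $(I-P_{\gamma^0})Z$ changes $H_\gamma$ by a quantity free of $\gamma$. The resulting matrices lie in the convex hull of $2d$ fixed matrices $Z_j$ with $P_{\gamma^0}Z_j=0$ and $\|Z_j\|\lesssim1$.

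(a) *Symmetry.* Let $\Pi$ permute units uniformly within true groups, and let $O$ be an independent uniform $T\times T$ orthogonal matrix. If $w,z\in\mathbb R^N$ sum to zero in each true group, sampling without replacement gives $\mathbb E(w^\top\Pi z)^2\lesssim\|w\|^2\|z\|^2/N$. Hence, for fixed $B,Z$ annihilated by $P_{\gamma^0}$ and fixed $\gamma\in\mathcal R$,
$$\mathbb E\langle B,\Pi ZO\rangle^2=\frac{\mathbb E\|B^\top\Pi Z\|^2}{T}\lesssim\frac{\|B\|^2\|Z\|^2}{NT},\qquad\mathbb E\|P_\gamma\Pi Z\|^2\lesssim\frac{\|Z\|^2}N.$$
The map $V\mapsto\Pi VO$ preserves the law of $V$ and permutes the partitions accordingly. We may therefore replace $Z$ by $\Pi ZO$ in each of the following expectations, which gives
$$\mathbb E\,\mathbb G|\langle\Delta,Z\rangle|\lesssim\frac{\|Z\|\,\mathbb E\,\mathbb G\|\Delta\|}{\sqrt{NT}},\quad\ \mathbb E\|P_{\tilde\gamma}Z\|^2\lesssim\frac{\|Z\|^2}N,\quad\ \mathbb E\langle P_{\tilde\gamma}V,Z\rangle^2\lesssim\frac{N+T}{NT}\|Z\|^2. \tag{A.4}$$

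(b) *The vertices.* Apply (A.2) to $Y_t=V-tZ_j$, $t\in[0,1]$. On the event $|\langle V,Z_j\rangle|\le\rho$, the likelihood ratio of the law of $Y_t$ to that of $V$, evaluated at $Y_t$, is at most $Ce^\rho$. By (A.4) and Lemma A.3, the expected integral of (A.2) on this event is $O(e^\rho\Lambda^Cr_{NT})=o(1)$. Letting $\rho\to\infty$ and using (A.1), $\tilde\gamma$ maximizes $H_\gamma(V-Z_j)$ with probability approaching one.

The law of $V-Z_j$ is contiguous to that of $V$, so Lemma A.4(b) also applies to $V-Z_j$. Write $q_\gamma(Z)=H_\gamma(V-Z)-H_{\tilde\gamma}(V-Z)$ and $k=k(\gamma,\tilde\gamma)$. With probability approaching one,
$$q_\gamma(Z_j)\le-\Lambda^{-C}\sqrt{kT}/N\quad\text{for all }j\text{ and }\gamma\in\mathcal R. \tag{A.5}$$

(c) *The convex hull.* With $B=P_\gamma-P_{\tilde\gamma}$,
$$q_\gamma(Z)=\big[-L(\gamma)-2\langle BV,Z\rangle+\|BZ\|^2\big]+2\langle BZ,P_{\tilde\gamma}Z\rangle.$$
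The bracket is convex in $Z$. By Lemma A.2(c) and (A.4), the last term is $O_p(\sqrt k/N)$, uniformly in $\gamma$ and over the hull. This is of smaller order than the margin in (A.5). Hence $q_\gamma<0$ on the hull for all $\gamma\ne\tilde\gamma$, which proves Theorem 2.

For the corollary, apply (A.4) to each demeaned covariate matrix. Passing from $\gamma^0$ to $\tilde\gamma$ changes the normalized Gram matrix by $O_p(1/N)$ and the $\sqrt{NT}$-normalized score by $o_p(1)$. The oracle score is $O_p(1)$. So $\hat\beta(\tilde\gamma)=\tilde\beta+o_p(1/\sqrt{NT})$, and both are $\sqrt{NT}$-consistent. Both parts now follow from Theorem 2. □

### A.4 Proof of Theorem 3

By Lemma A.3 and Markov's inequality, $\mathbb G[\sqrt k]\le\rho:=\Lambda^{C+1}/(\lambda J)$ with probability approaching one. Some $\gamma_1$ then satisfies $\sum_\gamma\pi_\gamma\sqrt{k(\gamma,\gamma_1)}\le\rho$. The ball of radius $4\rho^2$ around $\gamma_1$ has mass at least $1/2$ and at most $(1+NG)^{4\rho^2}$ elements. Therefore
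$$e^{-\lambda\ell}\mathcal N(\ell)\le\sum_\gamma e^{-\lambda L(\gamma)}=1/\pi_{\tilde\gamma}\le2(1+NG)^{4\rho^2}.$$
This is the bound in (a). Taking $\lambda=\sqrt{N\wedge T}/\Lambda$ gives the counting condition in the stated range.

For (b), choose $T$ of the units in Lemma A.5(a). Moving any subset of them from $a$ to $b$ raises the sum of squares by at most $Th$, even before the means are updated. The $2^T$ partitions are distinct, since $T=o(n_a)$. The counting condition would then force $T\log2\le\sqrt T(1+T^2\Lambda^2/N)$, which is false if $N/(T^{3/2}\Lambda^2)\to\infty$. □

## B Proofs of Auxiliary Results

### B.1 Geometry of near-optimal partitions

Let $\omega(n)=\sqrt{Tn\log(eN/n)}+n\log(eN/n)$. The following lemma defines $\mathcal G$.

**Lemma B.1.** *Outside a negligible event:*

*(i) $\|W_{AA}\|_{op}\lesssim\omega(|A|)$ for every nonempty $A\subseteq[N]$;*

*(ii) every $A$ whose size $n\ge\Lambda^2$ is divisible by four carries a vector $\sigma\in\{\pm1\}^A$ with zero sum and $\sigma^\top W\sigma\ge cn^2T/\omega(n)-Cn\sqrt{T\Lambda}$;*

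*(iii) no interval of length $1/(4G)$ contains more than $N/(4G)$ of $v_{11},\dots,v_{N1}$.*

*Proof.* For an $n\times T$ standard Gaussian matrix $Y$, the singular value bounds in Davidson and Szarek (2001) give
$$\|YY^\top-TI\|_{op}\le2\sqrt T(\sqrt n+t)+(\sqrt n+t)^2$$
with probability at least $1-2e^{-t^2/2}$. Taking $t^2=Cn\log(eN/n)$ and a union bound proves (i). Part (iii) follows from the Dvoretzky–Kiefer–Wolfowitz inequality.

For (ii), pair consecutive elements of $A$. Let $w_1,\dots,w_{n/2}$ be the within-pair differences of the $v_i$, divided by $\sqrt2$. Stack them in two independent $(n/4)\times T$ standard Gaussian matrices $Y_1,Y_2$. For any fixed $C'$, outside probability $e^{-C'n\Lambda}$, we have $\|Y_2\|^2\gtrsim nT$ and $\|Y_2\|_{op}^2\lesssim T+n\Lambda$.

Given $Y_2$, the norm $\|Y_1Y_2^\top\|$ has second moment $n\|Y_2\|^2/4$ and is $\|Y_2\|_{op}$-Lipschitz in $Y_1$. By Gaussian concentration, $\|Y_1Y_2^\top\|^2\gtrsim n^2T$ outside probability $\exp(-cn^2T/(T+n\Lambda))\le e^{-cn\Lambda^2}$. This permits a union bound over $A$.

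Let $B$ be the Gram matrix of the $w_j$ with its diagonal set to zero. Then $\|B\|^2\gtrsim n^2T$ and $\|B\|_{op}\le2\|W_{AA}\|_{op}$. Following Goemans and Williamson (1995), let $\epsilon$ be the signs of a $\mathcal N(0,I+B/\|B\|_{op})$ vector. Since $x\arcsin x\ge x^2$,
$$\mathbb E_\epsilon\,\epsilon^\top B\epsilon=\frac2\pi\sum_{j,l}B_{jl}\arcsin\frac{B_{jl}}{\|B\|_{op}}\ge\frac{2\|B\|^2}{\pi\|B\|_{op}}.$$
Choose $\epsilon$ attaining at least this mean, and give pair $j$ the signs $(\epsilon_j,-\epsilon_j)$. Then $\sigma^\top W\sigma=2\epsilon^\top B\epsilon+2\sum_j(\|w_j\|^2-T)$. Each term of the sum is $O(\sqrt{T\Lambda})$ by (i). □

**Proof of Lemma A.1.** This is GC's exchange argument (his Lemma A.2), shortened by homoskedasticity. Put $w_i=v_i-z_i$ and $r_i=\alpha^0_{g_i^0}+w_i$. Outside a negligible event, uniformly in $Z$,
$$\langle w_i,w_j\rangle=T1\{i=j\}+O(\varepsilon T),\qquad\langle\alpha^0_g,w_i\rangle=O(\varepsilon T).$$
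For $i$ in a cell $S$, let $D_i$ be $\alpha^0_{g_i^0}$ minus its average over $S$. Then
$$\|r_i-\bar r_S\|^2=\|D_i\|^2+(1-1/|S|)T+O(\varepsilon T).$$
Comparison with any refinement shows that an optimal partition has $\sum_i\|D_i\|^2\lesssim\varepsilon NT$. Each true group $g$ has a cell $S_g$ containing at least $N/(MG)$ of its units. Those units share one value of $D_i$, which thus satisfies $\|D_i\|^2\lesssim\varepsilon T$.

A mixed cell $S$ contains a unit $i$ with $\|D_i\|^2\ge T/(4M)$. For small $\varepsilon$, $S\ne S_{g^0_i}$. Removing $i$ from $S$ saves $\frac{|S|}{|S|-1}\|r_i-\bar r_S\|^2\ge T+T/(4M)-O(\varepsilon T)$. Adding it to $S_{g^0_i}$ costs at most $T+O(\varepsilon T)$. This contradicts optimality. □

**Proof of Lemma A.2.** Part (a) is Lemma B.1(i) with $A=[N]$.

(b) Splitting a cell into $a$ and $b$ raises $H$ by
$$\frac{n_an_b}{n_a+n_b}\|m_a-m_b\|^2=T+q^\top Wq, \tag{B.1}$$
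where $q$ is the unit vector proportional to $1_a/n_a-1_b/n_b$.

Every set of at least $N/G$ units has a split with $q^\top Wq\ge2c_1N\mu$, for a suitable $c_1$. Indeed, by Lemma B.1(iii), splitting at the median of $v_{i1}$ makes (B.1) at least $c'N$. This suffices if $T\le c'N/2$. Otherwise, drop at most three units and apply Lemma B.1(ii). It gives a balanced split with $q^\top Wq\gtrsim\sqrt{NT}\gtrsim N\mu$. Restoring the dropped units changes $q$ by $O(N^{-1/2})$, and hence $q^\top Wq$ by $o(N\mu)$.

Now let $L(\gamma)\le c_1N\mu$. Merge any two siblings $a,b$, and split the largest resulting cell as above. The new partition is in $\mathcal R$, so the vector $q$ of $(a,b)$ must satisfy $q^\top Wq\ge c_1N\mu$. By (B.1), $\|m_a-m_b\|^2\gtrsim\mu^2$.

Suppose $n_a\le\delta N$ with $\delta<1/(MG)$. Then $a$ has a sibling $b$ with $n_b\ge N/(MG)$, and the part of $q$ supported on $b$ has norm $O(\sqrt\delta)$. Lemma B.1(i) gives $q^\top Wq\lesssim N\mu\sqrt{\delta\log(e/\delta)}$, which is impossible for small $\delta$. Finally, $\|m_a\|\le\|V\|_{op}/\sqrt{n_a}\lesssim\mu$.

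(c) Match the cells optimally, with sizes $n_a,n_a'$ and overlaps $n_{aa}$. Then
$$\|P_\gamma-P_{\gamma'}\|^2\le2\sum_a\Big(1-\frac{n_{aa}^2}{n_an_a'}\Big).$$
This is $O(k/N)$ if $k\le c_0N/2$, and at most $2G$ always. With (a), it gives $\|\Delta\|^2\lesssim\mu^2k$.

For the reverse bound we may assume $\|\Delta\|^2\le\delta N\mu^2$ with $\delta$ small, since $k\le N$. Send each cell $a$ to the cell $a^*$ of $\gamma'$ that overlaps it most. The overlap has at least $c_0N/G$ units, so the two means differ by at most $c_0\mu/4$. The map preserves true groups and is injective by sibling separation, so it is a bijection. A unit of $a$ outside $a^*$ lies in $b^*$ for a sibling $b$. Its row of $\Delta$ has norm at least $3c_0\mu/4$. There are at least $k$ such units in total. □

### B.2 Nearly indifferent units

Work on $\mathcal G$ with $\gamma$ regular. For $i\in a$ and a sibling $b$, put
$$h_{ib}=g_{ib}-T/n_a-T/n_b,\qquad h_i=\min_bh_{ib},$$
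with $h_i=\infty$ if $a$ has no sibling. For $z\in\mathbb R^N$, let $w_a(z)=z-(1^\top z/n_a)1_a$.

**Lemma B.2.** *Let $k\le K_0/\Lambda$. If $z\in\{0,\pm1\}^N$ has at most $k$ nonzero entries, then $|w_a(z)^\top Ww_a(z)|\lesssim k^{3/2}\sqrt{T\Lambda}$. If $\gamma'$ arises by moving $k$ units $i$ to sibling cells $b(i)$, and this changes $1_a$ by $z_a$ and $n_a$ to $n_a'$, then*
$$H_\gamma-H_{\gamma'}=\sum_ih_{ib(i)}-\sum_a\frac{w_a(z_a)^\top Ww_a(z_a)}{n_a'}=\sum_ih_{ib(i)}+O(J\sqrt\Lambda\,k^{3/2}). \tag{B.2}$$

*Proof.* We have $H_\gamma=GT+\sum_af(1_a)$, where $f(u)=u^\top Wu/1^\top u$. Writing $1_a+z=(n_a'/n_a)1_a+w_a(z)$ and expanding gives
$$f(1_a+z)-f(1_a)=\nabla f(1_a)^\top z+w_a(z)^\top Ww_a(z)/n_a'.$$
Here $\partial_if(1_a)=2(W1_a)_i/n_a-1_a^\top W1_a/n_a^2$. For $i\in a$, this gives $\partial_if(1_a)-\partial_if(1_b)=h_{ib}$, and the identity follows.

By Lemma B.1(i), $|z^\top Wz|\lesssim k^{3/2}\sqrt{T\Lambda}$, and so $\|V^\top z\|^2\lesssim kT$. Also $\|Wz\|\lesssim\sqrt{NkT}$. For $T\ge N$, this follows from the bound on $\|W\|_{op}$. For $T\le N$, use $\|Wz\|\le\|V\|_{op}\|V^\top z\|+T\sqrt k$. Therefore
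$$|w_a(z)^\top Ww_a(z)|\lesssim k^{3/2}\sqrt{T\Lambda}+k\sqrt{kT}+k^2\mu .$$
The last term is at most $k^{3/2}\sqrt T$, because $k\le K_0$. □

Call $\gamma$ *$\tau$-optimal* if $H_{\gamma'}\le H_\gamma+\tau k(\gamma,\gamma')$ for all $\gamma'\in\mathcal R$.

**Lemma B.3.** *Let $\gamma$ be regular and $\tau$-optimal, and let $\max\{1,(\tau/J)^2\}\le\kappa\le K_0/\Lambda^8$. Then at most $\Lambda^7\kappa$ units have $h_i\le2J\sqrt\kappa$.*

*Proof.* Put $\kappa_1=4\lceil\Lambda^3\kappa\rceil$ and $\kappa_2=\lceil\Lambda^3\rceil\kappa_1\le K_0/\Lambda$, and let $\delta=\kappa_1/\kappa_2\le\Lambda^{-3}$. If the claim fails, there are siblings $a,b$ and a set $A_2\subset a$ of $\kappa_2$ units with $h_{ib}\le2J\sqrt\kappa$.

Draw a uniform subset $A_1\subset A_2$ of size $\kappa_1$. Take its vector $\sigma$ from Lemma B.1(ii), multiplied by an independent random sign. Then $\sigma^\top W\sigma\gtrsim\kappa_1^{3/2}\sqrt{T/\Lambda}$. Form $\gamma'$ by moving the $\kappa_1/2$ units with $\sigma_i=1$ from $a$ to $b$. Expectations in this proof refer to this randomization.

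For $S\in\{a,b\}$, the vector $w_S$ in (B.2) is $\pm(u+\sigma)/2$, where $u=w_S(1_{A_1})$. The mean of $u$ is $\delta w_S(1_{A_2})$. Its covariance is at most $2\delta$ times, and proportional to, the centering projection on $A_2$. Lemmas B.2 and B.1(i) give
$$|\mathbb E\,u^\top Wu|\lesssim\delta^2\kappa_2^{3/2}\sqrt{T\Lambda}+\delta\kappa_2\sqrt{T\Lambda}\lesssim\kappa_1^{3/2}\sqrt T/\Lambda.$$
The cross term $u^\top W\sigma$ has mean zero, so $\sigma^\top W\sigma$ dominates. The new cell sizes are nonrandom. By (B.2),
$$\mathbb E[H_{\gamma'}-H_\gamma]\ge cJ\kappa_1^{3/2}/\sqrt\Lambda-\kappa_1J\sqrt\kappa\ge(c\Lambda-1)\kappa_1J\sqrt\kappa.$$
This exceeds $\tau\kappa_1/2$, contradicting $\tau$-optimality. □

### B.3 Proof of Lemma A.3

I proceed in five steps.

(a) *Reduction to regular partitions.* Put $\tau=C_0\Lambda/\lambda$. A partition that is not $\tau$-optimal has a competitor, at some distance $k$, with at least $e^{\lambda\tau k}$ times its weight. At most $(NG)^k$ partitions lie at distance $k$ from any competitor. Such partitions therefore have total weight at most $\sum_{k\ge1}(NGe^{-\lambda\tau})^k\le(NT)^{-100}$, for $C_0$ large.

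If $\tau>c_1\mu$, the quantity in the lemma is $O(\lambda\sqrt N)=O(\Lambda\sqrt N/\mu)=O(\Lambda/J)$, and we are done. So assume $\tau\le c_1\mu$. On $\mathcal G$, a $\tau$-optimal partition has $L\le\tau N$ and is regular. Define
$$\mathcal E[f]=\lambda\,\mathbb E\big[1_{\mathcal G}\,\mathbb G[f\,1\{\gamma,\gamma'\text{ are }\tau\text{-optimal}\}]\big],\qquad R=\mathcal E[\sqrt k].$$
This functional is symmetric in $\gamma$ and $\gamma'$. All integrands below are bounded by $(NT)^{10}(1+\|V\|)^4$. By the Cauchy–Schwarz inequality, the cases omitted from $\mathcal E$ contribute $O((NT)^{-30})$, which is absorbed in every bound. By Lemma A.2(c), it suffices to show $R\le\Lambda^C/J$.

(b) *A global bound.* Let $\Xi_\gamma(V)$ be locally Lipschitz $N\times T$ matrix functions that, with their derivatives, grow polynomially. Gaussian integration by parts applied to $\sum_\gamma\pi_\gamma\Xi_\gamma$ gives
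$$2\lambda\,\mathbb E\,\mathbb G\langle\Xi_\gamma,\Delta\rangle=\mathbb E\,\mathbb G\big[\langle\Xi_\gamma,V\rangle-\operatorname{div}\Xi_\gamma\big]. \tag{B.3}$$
For $\Xi_\gamma=P_\gamma V$, this reads $\lambda\,\mathbb E\,\mathbb G\|\Delta\|^2=\mathbb E\,\mathbb G[\operatorname{tr}P_\gamma W]\lesssim N\mu$. Hence
$$\mathcal E[k]\lesssim N/\mu=\sqrt{K_0}/J. \tag{B.4}$$

(c) *Levels.* Call two regular partitions close if $k\le c_2N$, for a small constant $c_2$. Their cells are then matched uniquely, and $\mathcal M$ denotes the $k$ units that move, each to a sibling cell. For other pairs put $\mathcal M=\emptyset$. Primes refer to $\gamma'$.

For a close pair, matched cells share at least $c_0N/2$ units. By Lemma A.2(c), their means differ by $O(\mu\sqrt{k/N})$. With sibling separation, this gives a constant $\eta>0$ such that
$$\|m_{(i)}-m'_{(i)}\|^2\ge3\eta\mu^2\ \ (i\in\mathcal M),\qquad\|m_{(i)}-m'_{(i)}\|\lesssim\mu\sqrt{k/N}\ \ (i\notin\mathcal M). \tag{B.5}$$
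The second bound also holds for pairs that are not close, since all means are $O(\mu)$.

Let $\xi_i=\|m_{(i)}\|^2/\mu^2$. Put $t_0=c_0^{-2}+1$ and $t_j=t_0-j\eta$, and let $j_*$ be the first index with $t_{j_*}\le0$. Define
$$k_j=\#\{i\in\mathcal M:\xi_i\ge t_j\},\qquad R_j=\mathcal E\big[\sqrt{k_j}\big].$$
Then $R_0=0$. Applying (B.4) to the pairs that are not close gives $R\le R_{j_*}+C/J$.

(d) *A local bound.* Let $\kappa$ be as in Lemma B.3, and let $k_j(\kappa)$ count the units in $\mathcal M$ with $\xi_i\ge t_j$ and $h_i\le J\sqrt\kappa$. I claim that, for $1\le j\le j_*$,
$$\mathcal E[k_j(\kappa)]\lesssim\Lambda^7\sqrt\kappa\,\Big(\frac1J+R_{j-1}+\sqrt{\frac\kappa N}\,R\Big). \tag{B.6}$$

Let $\chi_j$ rise linearly from $0$ at $t_{j+1}$ to $1$ at $t_j$. Let $\chi$ fall linearly from $1$ at $1$ to $0$ at $2$. Both are constant elsewhere. Apply (B.3) to the matrix $\Xi_\gamma$ with rows
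$$\varphi_im_{(i)},\qquad\varphi_i=\chi_j(\xi_i)\,\chi\big(h_i/(J\sqrt\kappa)\big).$$
By Lemma B.3, at most $n_*=\Lambda^7\kappa$ units contribute to $\Xi_\gamma$ or its divergence.

The integrand on the right of (B.3) is
$$\sum_a\sum_{i\in a}\big[\varphi_i(W1_a)_i/n_a-\langle m_a,\nabla_{v_i}\varphi_i\rangle\big].$$
The first terms total $O(\sqrt{n_*}\|W\|_{op}/\sqrt N)=O(\sqrt{n_*}\mu^2/J)$. For the second terms, $\nabla_{v_i}h_{ib}=2(m_a-m_b)+2(v_i-m_a)/n_a$ has norm $O(\mu)$, and $\langle m_a,\nabla_{v_i}\xi_i\rangle=O(1/N)$. Each is therefore $O(\mu^2/(J\sqrt\kappa))$. The right side of (B.3) is thus $O(\mu^2\Lambda^7\sqrt\kappa/J)$.

On the left, unit $i$ contributes $2\varphi_i\langle m_{(i)},m_{(i)}-m'_{(i)}\rangle$. By (B.5), units outside $\mathcal M$ total $O(\mu^2n_*\sqrt{k/N})$. For $i\in\mathcal M$,
$$2\langle m_{(i)},m_{(i)}-m'_{(i)}\rangle=\|m_{(i)}-m'_{(i)}\|^2+\mu^2(\xi_i-\xi_i')\ge\mu^2(3\eta+\xi_i-\xi_i').$$
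If $\varphi_i>0$ and $\xi_i'<t_{j-1}$, this is at least $\eta\mu^2$. The other units in $\mathcal M$ with $\varphi_i>0$ number at most $\min\{n_*,k'_{j-1}\}\le\sqrt{n_*k'_{j-1}}$, and each contributes $O(\mu^2)$. Altogether,
$$2\langle\Xi_\gamma,\Delta\rangle/\mu^2\ge\eta\,k_j(\kappa)-C\sqrt{n_*k'_{j-1}}-Cn_*\sqrt{k/N}.$$
By symmetry, $\mathcal E\big[\sqrt{k'_{j-1}}\big]=R_{j-1}$. This proves (B.6).

(e) *Recursion.* Fix $s\ge\Lambda^{16}$. Put $\underline k=\max\{1,(\tau/J)^2\}$ and $\bar k=K_0/s^8$. Pairs with $k<\underline k$ contribute at most $\lambda\tau/J\lesssim\Lambda/J$ to $R_j$. By (B.4), pairs with $k>\bar k$ contribute $O(s^4/J)$.

The remaining pairs are close. Divide them into $O(\Lambda)$ dyadic ranges $K\le k<2K$, with $\underline k\le K\le\bar k$. By (B.2) and the $\tau$-optimality of $\gamma'$,
$$\sum_{i\in\mathcal M}h_{ib(i)}\lesssim J\sqrt\Lambda\,k^{3/2}.$$
By (B.2) for one unit and the $\tau$-optimality of $\gamma$, each summand is at least $-\tau-CJ\sqrt\Lambda$. The positive parts therefore obey the same bound. So only $O(\sqrt\Lambda\,k/s)$ units in $\mathcal M$ have $h_i>Js\sqrt K$. Using $\sqrt x\le x/y+y$ with $y=\sqrt{k/s}$,
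$$\sqrt{k_j}\le\sqrt{s/K}\;k_j(s^2K)+C\Lambda^{1/4}s^{-1/2}\sqrt k.$$

Apply (B.6) with $\kappa=s^2K$. This value is admissible in Lemma B.3, and $\sqrt{\kappa/N}\le s^{-3}$. Summing over $K$ and using $\Lambda^8\le\sqrt s$ gives
$$R_j\lesssim s^4/J+s^2R_{j-1}+s^{-1/4}R.$$
At level $j$ use $s=s_j$, where $s_{j_*}=\Lambda^{16}$ and $s_{j-1}=s_j^9$. Since $j_*$ is bounded, induction from $R_0=0$ gives $R_j\lesssim\Lambda^C/J+s_j^{-1/4}R$. Hence $R\lesssim\Lambda^C/J+\Lambda^{-4}R$. As $R$ is finite, the last term can be absorbed. □

### B.4 Perturbing the errors

**Proof of Lemma A.4.** (a) The derivative $\dot V_t$ is standard Gaussian and independent of $V_t$. So (A.2) has expectation at most $2\lambda\,\mathbb E\,\mathbb G\|\Delta\|\le\Lambda^C\mu/J$. Integrate over $|t|\le\theta$, and use Markov's inequality and (A.1).

(b) Let $C_1$ be the exponent in (a). Put $\delta=\Lambda^{-C_1-1}$ and $\theta=\delta J/\mu$, so that $p(\theta)\to0$. Condition on a $V\in\mathcal G$ for which some $\gamma$ has $L(\gamma)<\delta^2J\sqrt k$, where $k=k(\gamma,\tilde\gamma)$. With $B=P_\gamma-P_{\tilde\gamma}$,
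$$H_\gamma(V_\theta)-H_{\tilde\gamma}(V_\theta)=-L(\gamma)\cos^2\theta+\langle BV,U\rangle\sin2\theta+\langle BU,U\rangle\sin^2\theta.$$
By Lemma A.2(c), the middle term is centered Gaussian with standard deviation of order $\theta\mu\sqrt k=\delta J\sqrt k$. The first term is smaller by a factor $O(\delta)$. The last has mean zero, since $\operatorname{tr}B=0$, and standard deviation $O(\theta^2\sqrt{Tk/N})=o(\theta\mu\sqrt k)$.

So $\gamma$ beats $\tilde\gamma$ at $V_\theta$ with conditional probability at least $1/3$. Such $V$ therefore have probability at most $3p(\theta)\to0$. □

**Proof of Lemma A.5.** (a) Here $\mu\asymp1$ and $h\le\Lambda^{-4}$. On $\mathcal G$, optimality of $\tilde\gamma$ implies $g_{ib}\ge0$ for every unit and sibling cell.

Take a true group that is split, and let $m_a,m_b$ be the closest pair among its cell means. Let $\Sigma$ be the set of $v\in\mathbb R^T$ such that $|\|v-m_a\|^2-\|v-m_b\|^2|\le h$ and both means are strictly closer to $v$ than the group's other means. A unit of the group with $v_i\in\Sigma$ belongs to $a$ or $b$, and its gap to the other cell is at most $h$.

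By the parallelogram law, every other mean has squared distance at least $\frac34\|m_a-m_b\|^2$ from the midpoint of $m_a$ and $m_b$. Membership in $\Sigma$ depends only on the projection on the span of the means, which has dimension at most $G$. The means are bounded and separated. In that span, $\Sigma$ therefore contains a slab of width $ch$ through a ball of radius $c$ around the midpoint. So its Gaussian measure is at least $ch$.

For $n$ i.i.d. observations and a class of sets with growth function $\mathcal S$, the relative deviation inequality (Anthony and Shawe-Taylor, 1993) states that
$$\mathbb P\Big(\sup_\Sigma\frac{P(\Sigma)-P_n(\Sigma)}{\sqrt{P(\Sigma)}}>t\Big)\le4\,\mathcal S(2n)\,e^{-nt^2/4}.$$
Apply it in each true group to intersections of at most $2G$ half-spaces, for which $\log\mathcal S(2n)\lesssim T\Lambda$. Take $t^2=ch/4$, so that $nt^2\gtrsim T\Lambda^2$. Outside a negligible event, $\Sigma$ contains $\gtrsim Nh=T\Lambda^2$ units of the group. At least half lie in one of the two cells.

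(b) Write $\theta=\theta_*$. There are two cases.

*Case $N\le T\Lambda^6$.* Here $N\theta^2\ge\Lambda^2/2$. A refinement with all cells of size at least $c_0N$ has at least $e^{cN}$ images under within-group permutations. So it equals $\tilde\gamma$ with probability at most $e^{-cN}$. Gaussian hypercontractivity (O'Donnell, 2014, Chapter 11) gives $\mathbb P(V\in A,V_\theta\in A)\le\mathbb P(V\in A)^{2/(1+\cos\theta)}$. Summing over partitions,
$$1-p(\theta)\le\mathbb P(\mathcal G^c)+\exp(-cN\tan^2(\theta/2))\to0.$$

*Case $N\ge T\Lambda^6$.* For a partition $\gamma$ and a matrix $Y$, define
$$\Phi_\gamma(Y)=\sum_{i,b}\exp(-g_{ib}(Y)/h),$$
where the gaps are computed from $Y$ with the cells of $\gamma$. The pair $(V,V_\theta)$ is exchangeable. On the event that they have the same maximizer $\gamma$, the two weak orderings of $\Phi_\gamma(V)$ and $\Phi_\gamma(V_\theta)$ are equally likely. Hence
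$$1-p(\theta)\le2\,\mathbb P\big(\Phi_{\tilde\gamma}(V_\theta)\le\Phi_{\tilde\gamma}(V)\big). \tag{B.7}$$

Condition on a $V\in\mathcal G$ for which (a) holds. Put $\psi_{ib}=e^{-g_{ib}(V)/h}\le1$ and $\Phi=\sum\psi_{ib}\gtrsim T\Lambda^2$. Let
$$X_{ib}=\frac{g_{ib}(V_\theta)-g_{ib}(V)}h=\frac{B_{ib}\sin2\theta+(g_{ib}(U)-g_{ib}(V))\sin^2\theta}h,$$
where, for $i\in a$ and with $\bar u_a$ the cell means of $U$,
$$B_{ib}=\langle u_i,m_a-m_b\rangle+\langle v_i-m_a,\bar u_a\rangle-\langle v_i-m_b,\bar u_b\rangle.$$

The $B_{ib}$ are jointly centered Gaussian. Since $\|V\|_{op}^2\lesssim N$, the variance of $\sum\psi_{ib}B_{ib}$ is $O(\sum\psi_{ib}^2)=O(\Phi)$. Also $\mathbb E|g_{ib}(U)|\lesssim1$ and $g_{ib}(V)\ge0$. Therefore
$$\sum\psi_{ib}X_{ib}\le O_p\big(\theta\sqrt\Phi/h+\theta^2\Phi/h\big). \tag{B.8}$$

The coefficient of $u_i$ in $B_{ib}$ is $m_a-m_b+(v_i-m_a)/n_a$, whose norm is bounded below. So $B_{ib}$ has a bounded density. Together with $\mathbb P(\theta|g_{ib}(U)|>1/\Lambda)\lesssim\theta\Lambda$, this gives $\mathbb P(|X_{ib}|\le\theta/(\Lambda h))\lesssim1/\Lambda$. By Markov's inequality, with probability approaching one, the indices with $|X_{ib}|>\theta/(\Lambda h)$ carry at least half of the weight $\Phi$.

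Now $\theta/h\asymp\Lambda^2/\sqrt T\to0$, and $e^{-x}\ge1-x+\min\{x^2,1\}/3$. With probability approaching one,
$$\Phi_{\tilde\gamma}(V_\theta)-\Phi\ge\frac{\theta^2\Phi}{6\Lambda^2h^2}-\sum\psi_{ib}X_{ib}.$$
The first term exceeds the two terms in (B.8) by factors of order $\theta\sqrt\Phi/(\Lambda^2h)\gtrsim\Lambda$ and $1/(\Lambda^2h)\ge\Lambda^2$. The right side of (B.7) therefore tends to zero. □
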